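# ESTIMATION OF SMOOTH TRANSPORT MAPS WITH KERNELS IN FULLY POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel sum-of-squares estimators of Vacher et al. recover a smooth optimal transport map in time polynomial in the number $n$ of samples, but their guarantees contain constants that may be exponential in the dimension $d$. We construct an estimator free of such constants. We assume that the Brenier potential is strongly convex and has norm at most $R$ in a reproducing kernel Hilbert space whose norm controls three derivatives. We also assume that the two measures are compactly supported and within $\chi^2$ divergence $B$ of known reference densities, the reference of the target being log-concave. This covers bounded, arbitrarily rough densities when the target lives on a known convex body and the volume of the source support is known. The squared $L^2$ error on the map and the error on the transport cost are at most $\mathrm{poly}/\sqrt n$, and the running time is $\mathrm{poly}\cdot\tilde O(B^2n^5)$. Here $\mathrm{poly}$ is a universal polynomial in $d$, $R$ and the remaining scale parameters. Under a Poincaré inequality we obtain the fast rates of kernel ridge regression. For densities bounded above and below on known convex bodies, in fixed dimension $d\ge3$, and maps of Sobolev smoothness $\alpha>d/2+2$, we reach the minimax rate without logarithmic factor in $\tilde O(n^3)$ time.

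**Key words.** Optimal transport, kernel methods, polynomial time, log-concave measures

**MSC codes.** 62G05, 49Q22, 68Q25

## 1. Introduction

Let $\mu,\nu$ be probability densities with compact supports $X,Y\subset\mathbb R^d$. By Brenier's theorem [4], the problem
$$
\mathrm{OT}(\mu,\nu)=\inf_{T_\#\mu=\nu}\int\tfrac12|x-T(x)|^2\,d\mu(x)\tag{1.1}
$$
is solved by the gradient $T_0=\nabla f_0$ of a convex function, the *Brenier potential*. We observe independent samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$ and wish to estimate $T_0$ in $L^2(\mu)$.

For regression, kernel methods give a complete answer to the curse of dimension. A function of moderate norm in a reproducing kernel Hilbert space (RKHS) is learned with polynomially many samples and operations, whatever the value of $d$. Vacher, Muzellec, Bach, Vialard and Rudi [23], building on [24], set out to do the same for transport. Their estimator runs in $\tilde O(n^5)$ time and is nearly minimax for very smooth maps. However, it controls the constraint of the dual problem through the fill distance of a point cloud in $X\times Y$, and a small fill distance requires exponentially many points. As the authors point out, the dimension leaves the exponents but may remain exponentially in the constants. This leaves the following question.

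*If the Brenier potential has moderate norm in an RKHS, can the transport map be learned with a sample size and a running time that are both polynomial in the dimension?*

### 1.1. Related works

Hütter and Rigollet [12] found the minimax rate $n^{-\alpha/(\alpha+d/2-1)}$ for $\alpha$-smooth maps by minimizing the empirical semi-dual over wavelet expansions. Plug-in estimators [17], entropic estimators [21] and barycentric regression [13] are easier to compute. Their guarantees concern Hölder or Lipschitz classes, and give no polynomial bound in $d$ for a prescribed accuracy. Kernel expansions were used for entropic transport in [10], and a faster solver for the sum-of-squares program was designed in [15].

Besides [23, 24], the closest work is that of Divol, Niles-Weed and Pooladian [9]. They prove rates for the semi-dual minimizer over general function classes, including RKHS balls, with constants that need not depend on $d$. They can compute this minimizer over the convex hull of finitely many given strongly convex potentials. For general classes they observe that the necessary conjugate oracle is unlikely to run in polynomial time. Indeed, merely deciding whether a quartic polynomial is convex is NP-hard [2].

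If the target is log-concave and known *exactly*, the map can be fitted by maximum likelihood, which is then a convex problem [14]. That method is inconsistent when the target is only known up to a constant factor, since it estimates the map onto the wrong measure.

### 1.2. Contributions

We answer the question positively under density bounds of the kind used in [23, Theorem 1.1], with a polynomial dependence on these bounds. The simplest form of our result is the following, where $|X|$ denotes the volume of $X$.

**THEOREM 1.1.** *Let $H$ be an RKHS satisfying the normalization and computability conditions of Assumption 2.1. Assume that:*

- *$T_0=\nabla f_0$, where $f_0$ is $m$-strongly convex on $\mathbb R^d$ and $\|f_0\|_H\le R$;*
- *$X$ and $Y$ lie in the centered ball of radius $D$, and $Y$ is a convex body, given by a separation oracle, that contains a known ball of radius $1/D$;*
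- *$\mu\le B/|X|$ and $\nu\le B/|Y|$.*

*Given $m,R,D,B$ and the ratio $|Y|/|X|$, one can compute in $\mathrm{poly}(d,R,D,1/m)\,\tilde O(B^2n^5)$ real arithmetic operations and oracle calls two estimators such that*
$$
\mathbb E\|\hat T_n-T_0\|^2_{L^2(\mu)}+\mathbb E\big|\widehat{\mathrm{OT}}_n-\mathrm{OT}(\mu,\nu)\big|\le\frac{\mathrm{poly}(d,R,D,1/m)}{\sqrt n}.
$$
*The degrees and coefficients of both polynomials are universal.*

The set $X$ need not be convex or known, the densities need not be continuous or bounded below, and only one of the two potentials has to belong to an RKHS. To our knowledge, this is the first estimator of unregularized transport maps over RKHS balls that is polynomial in the dimension in both samples and time.

The full statement, Theorem 3.6, replaces uniform densities by general references and pointwise bounds by $\chi^2$ bounds. It tolerates a small misspecification of the potential, and it bounds the error by an effective dimension, as for ridge regression. Applied to strongly convex polynomial potentials of fixed degree, it gives bounds polynomial in $d$. Applied to Sobolev kernels in dimension $d\geq 3$, with densities bounded above and below on known convex bodies, it gives the minimax rate for $\alpha>d/2+2$, without logarithms and in $\tilde O(n^3)$ time. The bound of [23] reaches this rate only for some $\alpha>2d$.

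The result has three limitations. First, $R$ and $B$ enter polynomially, but for a given pair of measures they may themselves be exponential in $d$. Second, our estimator needs the references, whereas that of [23] uses no such information. Third, the polynomials have large degree, and we make no claim of practicality.

### 1.3. Outline of the paper

Section 2 states the assumptions and defines the estimator. Section 3 shows that the semi-dual is strongly convex at every potential that passes a few random tests, and deduces the rates. Section 4 bounds the running time. Section 5 proves Theorem 1.1 and treats polynomial and Sobolev potentials. The proofs of two lemmas are in the appendix.

## 2. Preliminaries and background

We write $\mathbb B(x,r)$ for a closed Euclidean ball and identify absolutely continuous measures with their densities. Matrices carry the operator norm, and a scalar in a matrix inequality stands for a multiple of the identity.

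### 2.1. The semi-dual

The potential $f_0$ minimizes the convex functional $\int f\,d\mu+\int f^*d\nu$, where $f^*(y)=\sup_x\langle x,y\rangle-f(x)$. In an RKHS with kernel $k$, write $k_x=k(x,\cdot)$. A stochastic gradient of this functional is $k_{x_t}-k_{\nabla f^*(y_t)}$. It is easy to compute when $f$ is strongly convex. But we cannot keep the iterates convex, nor even recognize that they are. For a nonconvex $f$, a local solver may return the wrong solution of $\nabla f(x)=y_t$.

We nevertheless use a local solver, and monitor it. Whenever it meets evidence that $f$ is not a plausible Brenier potential, we obtain a hyperplane separating $f$ from the truth, and we move in that direction. Using failures of convexity as certificates follows [7], and alternating feasibility and gradient steps goes back to [20]. The main difficulty is to prove that when little evidence is found, the local gradient points towards $f_0$.

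### 2.2. Assumptions

A single number $Q\ge\max(10,d)$ dominates all scale parameters. The notation $Q^{O(1)}$ stands for a quantity bounded by $Q^C$, where $C$ is a universal constant.

**Assumption 2.1 (kernel).** $H$ is an RKHS of $C^2$ functions on $\mathbb R^d$, and for all $h\in H$ and $x\ne x'$,
$$
\max\Big(|h(0)|,\ |\nabla h(0)|,\ \|\nabla^2h(x)\|,\ \frac{\|\nabla^2h(x)-\nabla^2h(x')\|}{|x-x'|}\Big)\le\|h\|_H.\tag{2.1}
$$
The derivatives of $k$ of order at most two in each argument can be evaluated.

In particular $|\nabla h(x)|\le(1+|x|)\|h\|_H$ and $|h(x)|\le(1+|x|)^2\|h\|_H$. For example, the kernel $e^{-|x-x'|^2/2}+|x|^2|x'|^2$ satisfies (2.1) after multiplication by a numerical constant independent of $d$.

**Assumption 2.2 (measures).** There are probability densities $p$ and $\gamma=e^{-V}1_\Omega$ such that
$$
\int\frac{\mu^2}{p}\le B,\qquad\int\frac{\nu^2}{\gamma}\le B.\tag{2.2}
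$$
Here $\Omega$ is a convex body and $V$ is convex and $C^1$ on $\mathbb R^d$, with $|\nabla V|\le Q$ on $\Omega$. Moreover $X\cup\Omega\subset\mathbb B(0,Q)$ and $Y+\mathbb B(0,1/Q)\subset\Omega$. We can evaluate $p$ at the sample points, evaluate $V$ and $\nabla V$, and call a separation oracle for $\Omega$.

**Assumption 2.3 (potential).** We have $\nu=(\nabla f_0)_\#\mu$, with $f_0$ convex and $C^2$ on $\mathbb R^d$. There exists $f_\star\in H$ such that
$$
\|f_\star\|_H\le R,\qquad m\preceq\nabla^2f_\star\preceq M\ \text{ on }\mathbb R^d,
$$
where $1\le R\le Q$ and $1/Q\le m\le M\le Q$. On $X$, both $|\nabla f_\star-\nabla f_0|$ and $\|\nabla^2f_\star-\nabla^2f_0\|$ are at most $Q^{-3}$.

We set $\varepsilon_\star=\|\nabla f_\star-T_0\|_{L^2(\mu)}$. The *well-specified case* is $f_\star=f_0$. The numbers $Q,B,R,m,M$ are given to the estimator. Note that $m\le R$ by (2.1).

Since $f_0$ is convex with positive definite Hessian on $X$, the map $T_0$ is injective on $X$. The change of variables formula then gives
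$$
\mu(x)=\nu(T_0(x))\det\nabla^2f_0(x)\qquad\text{for $\mu$-almost every }x.\tag{2.3}
$$

### 2.3. A local Legendre transform

Fix $f\in H$ with $\|f\|_H\le2R$. Call a point $z$ *regular* if $m/2\preceq\nabla^2f(z)\preceq2M$. Set
$$
r=\frac m{8R},\qquad\delta=\frac{mr}{16},\qquad\tau=\frac r{3Q},\qquad J=\Big\lceil\frac4{\tau m}\log\frac{3Qn}{\delta}\Big\rceil .
$$
For $y\in\Omega$ we run the gradient descent
$$
z_0(y)=0,\qquad z_{j+1}(y)=z_j(y)-\tau\big(\nabla f(z_j(y))-y\big).
$$
Let $G$ be the compact set of those $y\in\Omega$ for which $z_0(y),\dots,z_J(y)$ are all regular. On a neighborhood of $G$, the descent selects one smooth branch of $(\nabla f)^{-1}$.

**LEMMA 2.4.** *Let $U=\{y:\mathrm{dist}(y,G)<\delta\}$. There is a $C^1$ map $S:U\to\mathbb B(0,13Q^2)$ with $\nabla f(S(y))=y$ and the following properties.*

1. *The function $g(y)=\langle y,S(y)\rangle-f(S(y))$ satisfies $\nabla g=S$ and $\frac1{3M}\preceq\nabla^2g\preceq\frac4m$ on $U$.*
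2. *If $y\in G$, then $|\nabla f(z_J(y))-y|\le\delta/n$ and $|z_J(y)-S(y)|\le1/n$.*
3. *If $y\in G$, $\nabla f(x)=y$ and $|x-z_J(y)|\le r$, then $x=S(y)$.*

The proof is in Appendix A.1. In general $U$ is not convex and $g$ differs from $f^*$.

### 2.4. Tests and cuts

Call a threshold $K\ge1$ *admissible* if $\mu(X_K)\le1/n$, where
$$
X_K=\Big\{x\in X:\ \frac{p(x)}{\mu(x)}\,\frac{\nu(T_0(x))}{\gamma(T_0(x))}>\frac K8\Big\}.
$$
The two ratios have $\mu$-expectations at most $1$ and $B$. Markov's inequality for the square root of their product, followed by Cauchy–Schwarz, gives $\mu(X_K)\le\sqrt{8B/K}$. Hence $K=8Bn^2$ is always admissible. If $p\le B\mu$ on $X$ and $\nu\le B\gamma$, then $K=8B^2$ is admissible.

Put $\ell_x(f)=\log\det\nabla^2f(x)-V(\nabla f(x))$. This is a concave function of $f$ on the set where $\nabla^2f(x)\succ0$. Let $P$ be the set of points $x\in X$ that pass the following tests, performed in order.

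- **(T1)** $x$ is regular.
- **(T2)** $\nabla f(x)\in\Omega$.
- **(T3)** $\ell_x(f)\ge\log(p(x)/K)$.
- **(T4)** $\nabla f(x)\in G$.
- **(T5)** $|z_J(\nabla f(x))-x|\le r$.

Test (T3) is a loose, one-sided Monge–Ampère constraint. Together with the injectivity test (T5), it prevents $\nabla f$ from sending much of $\mu$ into a set that samples from $\gamma$ would miss.

**LEMMA 2.5.** *Let $\beta=1/(4Q^2)$. From any $y\in\Omega\setminus G$, or any $x\in X\setminus P$, one can compute a "cut" $v\in H$ with $\|v\|_H\le1$. It satisfies*
$$
\langle v,f-f_\star\rangle_H\ge\beta,\tag{2.4}
$$
*except possibly when it comes from a point $x$ that lies in $X_K$ or in a fixed $\mu$-null set.*

*Proof.* We describe $v$ as a linear form in $h\in H$. Its norm is bounded using (2.1).

If $y\notin G$, or if (T1) or (T4) fails, we have found a point $z$ that is not regular. Some unit vector $a$ then satisfies $a^\top\nabla^2f(z)a<m/2$ or $a^\top\nabla^2f(z)a>2M$. Take $h\mapsto-a^\top\nabla^2h(z)a$ in the first case and its opposite in the second. The value at $f-f_\star$ is at least $m/2\ge\beta$.

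If (T2) fails, the oracle gives a unit vector $a$ with $\langle a,\nabla f(x)\rangle\ge\sup_\Omega\langle a,\cdot\rangle$. Since $\mathbb B(\nabla f_\star(x),1/(2Q))\subset\Omega$, the form $h\mapsto\langle a,\nabla h(x)\rangle/(2Q)$ satisfies (2.4).

If (T3) fails, take $-\beta$ times the differential of $\ell_x$ at $f$, that is,
$$
h\mapsto\beta\Big(\langle\nabla V(\nabla f(x)),\nabla h(x)\rangle-\mathrm{tr}\big(\nabla^2f(x)^{-1}\nabla^2h(x)\big)\Big).
$$
Because (T1) and (T2) hold, its norm is at most $\beta(2Q^2+2d/m)\le1$. For $\mu$-almost every $x\notin X_K$, (2.3) gives $\ell_x(f_0)\ge\log(8p(x)/K)$. Assumption 2.3 gives $\nabla^2f_0(x)\preceq(1+Q^{-2})\nabla^2f_\star(x)$, and therefore
$$
\ell_x(f_\star)\ge\ell_x(f_0)-dQ^{-2}-Q^{-2}\ge\ell_x(f_0)-1.
$$
Thus $\ell_x(f_\star)-\ell_x(f)\ge\log8-1\ge1$, and (2.4) follows by concavity.

If (T5) fails, put $z=z_J(\nabla f(x))$ and take $h\mapsto-\langle\nabla h(x)-\nabla h(z),x-z\rangle/|x-z|^2$. We have $|\nabla f(x)-\nabla f(z)|\le\delta$ and $|x-z|>r$. The value at $f-f_\star$ is therefore at least $m-\delta/r\ge\beta$. ∎

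### 2.5. Estimation of the transport map

Let $\Gamma_x$ be the positive operator on $H$ defined by $\langle h,\Gamma_xh\rangle_H=|\nabla h(x)|^2$. Its norm is at most $4Q^2$ for $x\in X$. Choose $\lambda>0$ and an admissible $K$, and set
$$
N=\lceil BKn\rceil,\qquad c=\frac1{16M},\qquad\rho=cn\lambda,\qquad A_t=\rho I+c\sum_{i\le t}\Gamma_{x_i}.
$$
Starting from $f_1=0$, we perform $n$ rounds
$$
f_{t+1}=f_t-A_t^{-1}\xi_t.\tag{2.5}
$$
This is a variant of the online Newton step [11] and of its kernel version [5], with the empirical Dirichlet form as preconditioner. In round $t$, the objects $G,P,z_J$ are those of $f_t$, and $\xi_t$ is chosen as follows.

- **(a)** If $\|f_t\|_H>2R$, set $\xi_t=\rho f_t/2$.
- **(b)** Otherwise, draw $N$ fresh independent points of $\Omega$ from a law within total variation distance $1/(nN)$ of $\gamma$. Check that they lie in $G$, that $y_t\in G$, and that $x_t\in P$. If a check fails, set $\xi_t=\rho\beta v$, where $v$ is the cut given by the first failure.
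- **(c)** If all checks succeed, set $\hat z_t=z_J(y_t)$ and $\xi_t=k_{x_t}-k_{\hat z_t}$.

Let $o_t=f_t(x_t)+\langle\hat z_t,y_t\rangle-f_t(\hat z_t)$ in case (c), and $o_t=0$ otherwise. Our estimators are
$$
\hat T_n=\frac1n\sum_{t=1}^n\nabla f_t,\qquad\widehat{\mathrm{OT}}_n=\frac1n\sum_{t=1}^n\Big(\frac{|x_t|^2+|y_t|^2}2-o_t\Big).\tag{2.6}
$$

## 3. Statistical rates

Assumptions 2.1–2.3 are in force throughout this section. Stability of the semi-dual rests on the tangent inequality for $g$ between the two points $\nabla f(x)$ and $T_0(x)$. We cannot test it, because we do not know which points are paired. We show instead that it holds, up to a small error, for *every* coupling whose marginals are dominated by $\gamma$. Tests (T3) and (T5) then supply the domination.

### 3.1. From local to global convexity

The following tool is proved in Appendix A.2. The argument adapts Cordero-Erausquin's transport proof of the logarithmic Sobolev inequality [8].

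**LEMMA 3.1.** *Let $\gamma'=e^{-W}1_\Omega$ be a probability density, where $W$ is $C^1$ and $\theta$-strongly convex. Let $\tilde g$ be $C^2$ with positive definite Hessian on an open set $U$. Let $\chi\ge0$ be Lipschitz with compact support in $U$, and $\int\chi^2d\gamma'>0$. Then there is a convex function $u:\mathbb R^d\to\mathbb R$, with all subgradients in $\Omega$, such that*
$$
\int|\nabla u(\nabla\tilde g(y))-y|^2\chi(y)^2\,d\gamma'(y)\le\frac{16}{\theta^2}\int|\nabla\chi|^2d\gamma'.
$$

In the next two statements, $f$ is any function with $\|f\|_H\le2R$. The objects $G,U,S,g,P$ are those of Section 2, and $\eta=1-\gamma(G)$.

**PROPOSITION 3.2.** *There is a measurable function $\psi:G\to[0,\infty]$ with $\int_G\psi^2d\gamma\le Q^{O(1)}\eta$ such that, for all $y,y'\in G$,*
$$
g(y')-g(y)-\langle S(y),y'-y\rangle\ge\frac{|y'-y|^2}{8M}-\psi(y)-\psi(y').\tag{3.1}
$$

*Proof.* If $\gamma(G)=0$, take $\psi=\infty$. Otherwise, let $\gamma'$ be the probability density proportional to $e^{-|y|^2/(2Q^2)}\gamma$. It is $Q^{-2}$-strongly log-concave, and $\gamma/2\le\gamma'\le2\gamma$. Put
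$$
\tilde g=g-\frac{|\cdot|^2}{8M},\qquad\tilde S=\nabla\tilde g,\qquad\chi=\Big(1-\frac2\delta\,\mathrm{dist}(\cdot,G)\Big)_+ .
$$
By Lemma 2.4, $0\prec\nabla^2\tilde g\preceq4/m$ on $U$. Since $\nabla\chi=0$ almost everywhere on $G$, we have $\int|\nabla\chi|^2d\gamma'\le8\eta/\delta^2$. Let $u$ be given by Lemma 3.1, normalized by $u(0)=0$, and put $\sigma=\nabla u\circ\tilde S$. Then
$$
\int|\sigma(y)-y|^2\chi^2d\gamma'\le Q^{O(1)}\eta.\tag{3.2}
$$

Consider $w(y)=\tilde g(y)+u(\tilde S(y))-\langle y,\tilde S(y)\rangle$. This function is locally Lipschitz and bounded by $Q^{O(1)}$ on $U$. As $\tilde S$ is a local diffeomorphism, $u$ is differentiable at $\tilde S(y)$ for almost every $y$, and at such points
$$
\nabla w(y)=\nabla^2\tilde g(y)\,(\sigma(y)-y).
$$
Let $\bar w=\int\chi w\,d\gamma'/\int\chi\,d\gamma'$, so that $|\bar w|\le Q^{O(1)}$. A $\theta$-strongly log-concave measure satisfies the Poincaré inequality with constant $1/\theta$ [3]. We apply it to the centered function $\chi(w-\bar w)$ and use (3.2):
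$$
\int\chi^2(w-\bar w)^2d\gamma'\le Q^2\int|\chi\nabla w+(w-\bar w)\nabla\chi|^2d\gamma'\le Q^{O(1)}\eta.\tag{3.3}
$$

Now let $y,y'\in G$, with $u$ differentiable at $\tilde S(y')$. By the definition of $w$ and the convexity of $u$,
$$
\begin{aligned}
\tilde g(y')-\tilde g(y)-\langle\tilde S(y),y'-y\rangle
&=w(y')-w(y)+u(\tilde S(y))-u(\tilde S(y'))-\langle y',\tilde S(y)-\tilde S(y')\rangle\\
&\ge w(y')-w(y)+\langle\sigma(y')-y',\tilde S(y)-\tilde S(y')\rangle.
\end{aligned}
$$
This proves (3.1) with $\psi(y)=|w(y)-\bar w|+2\sup_G|\tilde S|\,|\sigma(y)-y|$, where we set $\psi=\infty$ on the null set on which $\sigma$ is undefined. Since $\chi=1$ on $G$, the bound on $\int_G\psi^2d\gamma$ follows from (3.2) and (3.3). ∎

### 3.2. Strong convexity of the local semi-dual

Let $P_0=P\cap T_0^{-1}(G)$. For $x\in X$ with $T_0(x)\in G$, define the local Fenchel–Young gap
$$
\Delta(x)=f(x)+g(T_0(x))-\langle x,T_0(x)\rangle.
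$$
The next result plays the role of [23, Proposition 3.3]. As there, $f$ need not be convex. The difference is that $g$ is computable, and that $\Delta$ may be negative.

**PROPOSITION 3.3.** *We have*
$$
\int_{P_0}\Delta\,d\mu\ge\frac1{8M}\int_{P_0}|\nabla f-T_0|^2d\mu-Q^{O(1)}\min\big(1,\sqrt{BK\eta}\big).
$$

*Proof.* Both integrals are bounded in absolute value by $Q^{O(1)}$, so it suffices to prove the inequality with the error $Q^{O(1)}\sqrt{BK\eta}$.

By (T4), (T5) and Lemma 2.4(3), we have $S(\nabla f(x))=x$ for $x\in P$. In particular, $\nabla f$ is injective on $P$. For $x\in P_0$, inequality (3.1) with $y=\nabla f(x)$ and $y'=T_0(x)$ reads
$$
\Delta(x)\ge\frac{|\nabla f(x)-T_0(x)|^2}{8M}-\psi(\nabla f(x))-\psi(T_0(x)).
$$
By Cauchy–Schwarz and (2.2),
$$
\int_{P_0}\psi(T_0)\,d\mu\le\int_G\psi\,d\nu\le\Big(B\int_G\psi^2d\gamma\Big)^{1/2}.
$$
On $P$, tests (T2) and (T3) give $p\le K\gamma(\nabla f)\det\nabla^2f$. Using Cauchy–Schwarz, (2.2), and the change of variables $y=\nabla f(x)$, which is injective on $P$, we get
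$$
\Big(\int_P\psi(\nabla f)\,d\mu\Big)^2\le B\int_P\psi(\nabla f)^2\,p\,dx\le BK\int_G\psi^2d\gamma.
$$
Proposition 3.2 completes the proof. ∎

### 3.3. Progress in one round

Let $\Sigma$ be the covariance operator of $k_x$ under $\mu$, and let $\Gamma=\int\Gamma_x\,d\mu$. Thus
$$
\langle h,\Sigma h\rangle_H=\mathrm{Var}_\mu(h),\qquad\langle h,\Gamma h\rangle_H=\|\nabla h\|^2_{L^2(\mu)}.
$$
Write $\mathbb E_t$ for the expectation given the rounds before $t$, and $\pi_t$ for the conditional probability that round $t$ is not of type (c). Set
$$
\Phi_t=\tfrac12\langle f_t-f_\star,A_{t-1}(f_t-f_\star)\rangle_H,\qquad a_t=\|\nabla f_t-T_0\|^2_{L^2(\mu)},\qquad b_t=\int_{P_0}|x-S(T_0(x))|^2d\mu.
$$
Here $P_0$ and $S$ refer to $f_t$, and $b_t=0$ in case (a).

**PROPOSITION 3.4.** *There is a universal constant $C_0\geq 3$ such that, if $n\lambda\ge Q^{C_0}$, then*
$$
\mathbb E_t\Phi_{t+1}-\Phi_t\le-ca_t-\frac m8b_t-\frac{\rho\beta^2}8\pi_t+2\,\mathrm{tr}(\Sigma A_{t-1}^{-1})+\frac{2\varepsilon_\star^2}m+\frac{2\rho R^2}n.\tag{3.4}
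$$

*Proof.* We have $\rho\ge Q^{C_0-3}$. None of the exponents $O(1)$ below depends on $C_0$, which is chosen last. Write $f=f_t$, $h=f-f_\star$ and $\pi=\pi_t$. Expanding (2.5) gives
$$
\Phi_{t+1}-\Phi_t=\frac c2|\nabla h(x_t)|^2+\Xi,\qquad\Xi=-\langle\xi_t,h\rangle_H+\tfrac12\langle\xi_t,A_t^{-1}\xi_t\rangle_H.\tag{3.5}
$$
The first term has conditional mean at most $ca_t+\varepsilon_\star^2/m$.

*1) Large norm.* In case (a) we have $\langle f,h\rangle_H\ge\|f\|_H^2/2$, so $\Xi\le-\rho\|f\|_H^2/8$. Since $a_t\le9Q^2\|f\|_H^2$ and $\|f\|_H\ge2$, inequality (3.4) holds for $C_0$ large. From now on, $\|f\|_H\le2R$.

*2) Cuts.* Let $\mathcal C$ be the event that the round is of type (c). On its complement, $\Xi\le-\rho\beta\langle v,h\rangle_H+\rho\beta^2/2$. By Lemma 2.5, this is almost surely at most $-\rho\beta^2/2$ when $x_t\notin X_K$. In all cases it is at most $-\rho\beta^2/2+\rho R^2$, because $\|h\|_H\le3R$. As $K$ is admissible,
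$$
\mathbb E_t[\Xi1_{\mathcal C^c}]\le-\frac{\rho\beta^2}2\pi+\frac{\rho R^2}n.\tag{3.6}
$$

*3) What the checks certify.* Each auxiliary point misses $G$ with probability $\eta'\ge\eta-1/(nN)$. Hence $\pi\ge1-(1-\eta')^N\ge\frac12\min(1,N\eta')$. Since $BK\eta\le N\eta/n$, we obtain
$$
\min\big(1,\sqrt{BK\eta}\big)\le\min(1,N\eta)+\frac1n\le2\pi+\frac2n.\tag{3.7}
$$
The checks on $x_t$ and $y_t$ give $\mu(X\setminus P_0)\le2\pi$.

We may write $y_t=T_0(\tilde x)$, where $\tilde x\sim\mu$ is independent of $x_t$, of the auxiliary points and of the past. The events $\mathcal C$ and $\{\tilde x\in P_0\}$ are both contained in $\{y_t\in G\}$, and their symmetric difference has probability at most $3\pi$. So, if $\varphi$ is bounded by $Q^{O(1)}$ on $X\cap T_0^{-1}(G)$,
$$
\Big|\mathbb E_t[\varphi(\tilde x)1_{\mathcal C}]-\int_{P_0}\varphi\,d\mu\Big|\le Q^{O(1)}\pi.\tag{3.8}
$$
If $\varphi$ is bounded by $Q^{O(1)}$ on $X$, then $\varphi(x_t)-\varphi(\tilde x)$ is centered, and therefore
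$$
\big|\mathbb E_t[(\varphi(x_t)-\varphi(\tilde x))1_{\mathcal C}]\big|\le Q^{O(1)}\pi.\tag{3.9}
$$

*4) Gradient steps.* For $x\in P_0$ and $x'=S(T_0(x))$, the strong convexity of $f_\star$ and Young's inequality give
$$
\begin{aligned}
h(x)-h(x')&=\Delta(x)+f_\star(x')-f_\star(x)-\langle T_0(x),x'-x\rangle\\
&\ge\Delta(x)+\frac m4|x-x'|^2-\frac1m|\nabla f_\star(x)-T_0(x)|^2.
\end{aligned}\tag{3.10}
$$
On $\mathcal C$ we decompose
$$
\langle\xi_t,h\rangle_H=[h(x_t)-h(\tilde x)]+[h(\tilde x)-h(S(y_t))]+[h(S(y_t))-h(\hat z_t)].
$$
The first bracket is handled by (3.9). The third is at most $Q^{O(1)}/n$ in absolute value, by Lemma 2.4(2). For the second we use (3.8), (3.10), Proposition 3.3 and (3.7), together with $\int_{P_0}|\nabla f-T_0|^2d\mu\ge a_t-Q^{O(1)}\pi$. Since $1/(8M)=2c$, the result is
$$
\mathbb E_t[\langle\xi_t,h\rangle_H1_{\mathcal C}]\ge2ca_t+\frac m4b_t-\frac{\varepsilon_\star^2}m-Q^{O(1)}\Big(\pi+\frac1n\Big).\tag{3.11}
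$$

For the quadratic term, write $\xi_t=(k_{x_t}-k_{\tilde x})+(k_{\tilde x}-k_{\hat z_t})$. The first summand is centered with covariance $2\Sigma$. The second has norm at most $Q^{O(1)}(|\tilde x-S(y_t)|+1/n)$. Using $A_t^{-1}\preceq A_{t-1}^{-1}\preceq1/\rho$ and (3.8), we get
$$
\mathbb E_t\big[\tfrac12\langle\xi_t,A_t^{-1}\xi_t\rangle_H1_{\mathcal C}\big]\le2\,\mathrm{tr}(\Sigma A_{t-1}^{-1})+\frac{Q^{O(1)}}\rho\Big(b_t+\pi+\frac1n\Big).\tag{3.12}
$$

Insert (3.6), (3.11) and (3.12) in (3.5). For $C_0$ large, the error terms proportional to $b_t$, $\pi$ and $1/n$ are at most $mb_t/8$, $3\rho\beta^2\pi/8$ and $\rho R^2/n$ respectively. This gives (3.4). ∎

We also need to control the random preconditioner. A related bound for ridge regression appears in [19].

**LEMMA 3.5.** *If $n\lambda\ge4Q^2$, then $\mathbb EA_{t-1}^{-1}\preceq4(\rho I+ct\Gamma)^{-1}$.*

*Proof.* Put $A=A_{t-1}$ and $\bar A=\mathbb EA$. The summands $c\Gamma_{x_i}$ are independent, positive, and of norm at most $\rho$. Hence $\mathbb E(A-\bar A)^2\preceq\rho c(t-1)\Gamma\preceq\rho\bar A$. Take expectations in the identity
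$$
A^{-1}=2\bar A^{-1}-\bar A^{-1}A\bar A^{-1}+\bar A^{-1}(A-\bar A)A^{-1}(A-\bar A)\bar A^{-1},
$$
using $A^{-1}\preceq1/\rho$ in the last term. This gives $\mathbb EA^{-1}\preceq2\bar A^{-1}$. Finally, $\rho I+ct\Gamma\preceq\bar A+\rho I\preceq2\bar A$. ∎

### 3.4. Proof of the main result

Define the effective dimension
$$
\mathcal N(\lambda)=\int_0^1\mathrm{tr}\big[\Sigma(\lambda I+s\Gamma)^{-1}\big]\,ds .
$$

**THEOREM 3.6.** *Let Assumptions 2.1–2.3 hold, let $K$ be admissible and let $n\lambda\ge Q^{C_0}$. Then the estimators (2.6) satisfy*
$$
\mathbb E\|\hat T_n-T_0\|^2_{L^2(\mu)}\le\mathcal R:=3\lambda R^2+2048\,M^2\,\frac{\mathcal N(\lambda)}n+32\,\frac Mm\,\varepsilon_\star^2,
$$
$$
\mathbb E\big|\widehat{\mathrm{OT}}_n-\mathrm{OT}(\mu,\nu)\big|\le Q^{O(1)}\big(n^{-1/2}+\mathcal R\big).
$$

The constant $B$ does not appear in these bounds. Poor references cost running time, but not samples.

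*Proof.* By Lemma 3.5, and because the integrand defining $\mathcal N$ is nonincreasing in $s$,
$$
\sum_{t=1}^n\mathbb E\,\mathrm{tr}(\Sigma A_{t-1}^{-1})\le\frac4{cn}\sum_{t=1}^n\mathrm{tr}\Big[\Sigma\Big(\lambda I+\frac tn\Gamma\Big)^{-1}\Big]\le\frac4c\,\mathcal N(\lambda).
$$
Sum (3.4) over $t$, use $\Phi_1\le\rho R^2/2$ and $\Phi_{n+1}\ge0$, and divide by $cn$:
$$
\frac1n\sum_{t=1}^n\mathbb E\Big[a_t+\frac m{8c}b_t+\frac{\rho\beta^2}{8c}\pi_t\Big]\le\frac52\lambda R^2+\frac{8\mathcal N(\lambda)}{c^2n}+\frac{2\varepsilon_\star^2}{cm}\le\mathcal R.\tag{3.13}
$$
Jensen's inequality gives the first claim.

For the second, put $I_0=\int\langle x,T_0(x)\rangle d\mu$, so that $\mathrm{OT}(\mu,\nu)=\frac12\mathbb E(|x_t|^2+|y_t|^2)-I_0$. Suppose $\|f_t\|_H\le2R$. On $\mathcal C$, the number $o_t$ differs from $f_t(x_t)+g(y_t)$ by at most $Q^{O(1)}/n$. By (3.8), (3.9) and $\mu(X\setminus P_0)\le 2\pi_t$,
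$$
\Big|\mathbb E_to_t-I_0-\int_{P_0}\Delta\,d\mu\Big|\le Q^{O(1)}\Big(\pi_t+\frac1n\Big).
$$
With $x'=S(T_0(x))$ we have $\Delta(x)=f_t(x)-f_t(x')-\langle\nabla f_t(x'),x-x'\rangle$. Hence $|\Delta(x)|\le R|x-x'|^2$, and
$$
|\mathbb E_to_t-I_0|\le Q^{O(1)}(b_t+\pi_t+1/n).
$$
This bound also holds in case (a), where $\pi_t=1$. By (3.13), its average over $t$ has expectation at most $Q^{O(1)}(\mathcal R+1/n)$.

Finally, the summands of $\widehat{\mathrm{OT}}_n$ minus their conditional means are martingale differences bounded by $Q^{O(1)}$. They contribute at most $Q^{O(1)}/\sqrt n$. ∎

## 4. Finite reformulation and associated complexity

We count operations on real numbers, including square roots and logarithms, and calls to the oracles of Assumptions 2.1 and 2.2.

**PROPOSITION 4.1.** *The estimators (2.6) can be computed in $Q^{O(1)}\tilde O(BKn^3)$ operations, where $\tilde O$ hides a universal power of $\log(2BKn)$. This is $Q^{O(1)}\tilde O(B^2n^5)$ for $K=8Bn^2$, and $Q^{O(1)}\tilde O(B^3n^3)$ for $K=8B^2$. Each later evaluation of $\hat T_n$ costs $Q^{O(1)}n$.*

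*Proof.* By (2.1), the partial derivatives of order at most two at a point are continuous linear forms on $H$. Call their representers *atoms*. Inner products of atoms are derivatives of $k$, so they can be evaluated. In rounds (b) and (c), $\xi_t$ is a combination of $O(d^2)$ atoms located at $x_t$ and at one other point at most. In round (a), it is a multiple of $f_t$.

Define $D_t:H\to\mathbb R^{td}$ by $D_th=(\nabla h(x_i))_{i\le t}$. Then $A_t=\rho I+cD_t^*D_t$, and
$$
A_t^{-1}=\frac1\rho\Big(I-D_t^*\big(\tfrac\rho cI+D_tD_t^*\big)^{-1}D_t\Big).
$$
By induction, $f_{t+1}$ is an explicit combination of $O(td^2)$ atoms. The $td\times td$ inverse above is updated by a Schur complement. This update, the step (2.5) and the computation of $\|f_t\|_H$ cost $Q^{O(1)}n^2$ per round.

Evaluating $f_t$ and its first two derivatives at a point costs $Q^{O(1)}n$. Symmetric Gaussian elimination tests regularity in $O(d^3)$ operations, and returns a violating vector when there is one. A round runs at most $N+2$ descents, each of length $J\le Q^{O(1)}\log(2n)$. The total cost of the checks is therefore $Q^{O(1)}n^2N\log(2n)$.

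Finally, $\mathbb B(y_1,1/Q)\subset\Omega\subset\mathbb B(0,Q)$, and $V$ oscillates by at most $2Q^2$ on $\Omega$. Such a log-concave density can be sampled from its oracles to total variation error $\epsilon$ in time polynomial in $Q$ and $\log(1/\epsilon)$ [16]. We need $nN$ such samples, with $\epsilon=1/(nN)$. ∎

## 5. Explicit rates

### 5.1. General kernels

**COROLLARY 5.1.** *Let Assumptions 2.1–2.3 hold with $f_\star=f_0$.*

1. *For $\lambda=Q^{C_0}n^{-1/2}$, both errors in Theorem 3.6 are at most $Q^{O(1)}n^{-1/2}$.*

*Assume in addition that $\mathrm{Var}_\mu(h)\le C_P\|\nabla h\|^2_{L^2(\mu)}$ for all $h\in H$.*

2. *If $\mathrm{tr}[\Sigma(\Sigma+tI)^{-1}]\le C_1t^{-a}$ for all $t>0$, where $0<a\le1$, then $\lambda=Q^{C_0}n^{-1/(1+a)}$ gives*
$$
\mathcal R\le Q^{O(1)}\big(1+C_1C_P^{1-a}/a\big)\,n^{-1/(1+a)}.
$$
3. *If $H$ is finite dimensional, then $\lambda=Q^{C_0}/n$ gives $\mathcal R\le Q^{O(1)}\big(1+C_P\dim H\,\log(1+n)\big)/n$.*

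The exponent in the second item is that of kernel ridge regression under the same capacity condition [6].

*Proof.* For the first item, $\mathcal N(\lambda)\le\mathrm{tr}\,\Sigma/\lambda\le(1+Q)^4/\lambda$.

The Poincaré inequality means $\Sigma\preceq C_P\Gamma$. In the second item, the integrand of $\mathcal N$ is then at most
$$
\frac{C_P}s\,\mathrm{tr}\Big[\Sigma\Big(\Sigma+\frac{C_P\lambda}sI\Big)^{-1}\Big]\le C_1C_P^{1-a}\lambda^{-a}s^{a-1}.
$$
In the third, it is at most $C_P\,\mathrm{tr}[\Gamma(\lambda I+s\Gamma)^{-1}]$. The integral of this bound is $C_P\log\det(I+\Gamma/\lambda)$, and $\|\Gamma\|\le n\lambda$. ∎

*Proof of Theorem 1.1.* Let $y_0$ be the center of the known ball in $Y$, and put $\Omega=Y+(Y-y_0)/d$. This set is a dilate of $Y$ with ratio $1+1/d$, so $|\Omega|\le3|Y|$. It contains $Y+\mathbb B(0,1/(dD))$.

Take $\gamma$ uniform on $\Omega$ and $p$ uniform on $X$. Then (2.2) holds with $3B$ in place of $B$. Test (T3) becomes $\det\nabla^2f(x)\ge|\Omega|/(K|X|)$, so only the ratio of volumes is used. We may assume $R\ge1$ and take $M=R$. All assumptions then hold with $Q=10d\max(D,R,1/m)$. Corollary 5.1(1) and Proposition 4.1 conclude the proof. ∎

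### 5.2. Polynomial potentials

Strong convexity on all of $\mathbb R^d$ can be arranged by adding one feature to the kernel. Let $\vartheta$ be the $C^2$ function that vanishes on $(-\infty,0]$ and satisfies $\vartheta''(t)=\min(t,1)$ for $t\ge0$. For a ball $\mathbb B=\mathbb B(x_0,r_0)$, put $\phi_{\mathbb B}(x)=\vartheta(|x-x_0|-r_0)$. This function is convex, vanishes on $\mathbb B$, and has a bounded Lipschitz Hessian. At distance $t>0$ from $\mathbb B$, the eigenvalues of its Hessian are $\vartheta''(t)$ and $\vartheta'(t)/(r_0+t)$. Both are positive and nondecreasing in $t$.

**COROLLARY 5.2.** *Let Assumption 2.2 hold with $Q=Q_0$. Suppose that on $X$ the map $T_0$ is the gradient of a polynomial $F$ of degree at most $j$, with $1/Q_0\preceq\nabla^2F\preceq Q_0$ on $\mathbb B(0,Q_0+1)$. Then the map, in squared $L^2(\mu)$ norm, and the cost can be estimated with expected error $Q_0^{C(j)}/\sqrt n$ in time $Q_0^{C(j)}\tilde O(B^2n^5)$. The exponent $C(j)$ depends only on $j$.*

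*Proof.* Let $\zeta$ be a $C^3$ radial cutoff with a fixed profile, equal to $1$ on $\mathbb B(0,Q_0+1)$ and to $0$ outside $\mathbb B(0,Q_0+2)$. Take as features $\phi=\phi_{\mathbb B(0,Q_0)}$ and the products of $\zeta$ with the at most $(d+1)^j$ monomials of degree at most $j$. After multiplying all features by $Q_0^{-C(j)}$, the associated kernel satisfies (2.1).

Normalize $F(0)=0$. Then $|F|\le Q_0^{O(1)}$ on the unit ball, since $\nabla F(X)\subset\Omega$. Each monomial involves at most $j$ variables. By equivalence of norms on polynomials in $j$ variables, the coefficients of $F$ are at most $Q_0^{C(j)}$.

Outside $\mathbb B(0,Q_0+1)$ we have $\nabla^2\phi\succeq1/(4Q_0)$. Hence, for some $L\le Q_0^{C(j)}$, the function $f_0=\zeta F+L\phi$ is $1/Q_0$-strongly convex on $\mathbb R^d$, and its gradient is $T_0$ on $X$. Corollary 5.1(1) and Proposition 4.1 apply with $Q=Q_0^{C(j)}$. ∎

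### 5.3. Sobolev potentials

We finally return to the setting of [23]. In this subsection the dimension is fixed, and $\lesssim$ hides constants that do not depend on $n$.

**COROLLARY 5.3.** *Let $d\ge3$ and $\alpha>d/2+2$. Let $\mu,\nu$ be bounded above and below on known convex bodies $X,Y$. Suppose that $\|f_0\|_{H^{\alpha+1}(X)}\le R_0$ and $\nabla^2f_0\succeq m_0>0$ on $X$, all these bounds being known. For a suitable kernel and $n$ large enough, $\hat T_n$ is computed in $\tilde O(n^3)$ time and*
$$
\mathbb E\|\hat T_n-T_0\|^2_{L^2(\mu)}\lesssim n^{-\frac\alpha{\alpha+d/2-1}}.
$$

*Proof.* Extend $f_0$ to $F\in H^{\alpha+1}(\mathbb R^d)$ by Stein's operator [22]. Since $\alpha+1>d/2+3$, the derivatives of $F$ up to order three are bounded. So $\nabla^2F\succeq m_0/2$ on $X'=\{\mathrm{dist}(\cdot,X)<\epsilon\}$, for some $\epsilon>0$ determined by the known bounds.

Each point of $\partial X'$ lies outside some closed ball containing $X$. By compactness and convexity, finitely many such balls $\mathbb B_i$ have their intersection inside $X'$. Then $\phi=\sum_i\phi_{\mathbb B_i}$ is convex, vanishes on $X$, and has Hessian uniformly bounded below outside $X'$. For $L$ large, $F+L\phi$ is strongly convex on $\mathbb R^d$ and equals $f_0$ on $X$.

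Let $k$ be the sum of the Sobolev kernel and of $\phi\otimes\phi$, rescaled to satisfy (2.1). With the references used for Theorem 1.1, we are in the well-specified case and $K=8B^2$ is admissible for a suitable constant $B$. Proposition 4.1 gives the running time.

Put $a=(d-2)/(2\alpha)\in(0,1)$. Agmon's inequality [1] reads
$$
\|\varphi\|_{L^\infty(X)}\lesssim\|\varphi\|_{H^1(X)}^{1-a}\|\varphi\|_{H^{\alpha+1}(X)}^a.
$$
It follows by extending $\varphi$ and splitting its Fourier integral at an optimized frequency, since $1<d/2<\alpha+1$. Apply it to $\varphi=h-\int h\,d\mu$, together with the Poincaré inequality on $X$. For all $t>0$, $x\in X$ and $h\in H$, we get
$$
\Big(h(x)-\int h\,d\mu\Big)^2\lesssim t^{-a}\big(\|\nabla h\|^2_{L^2(\mu)}+t\|h\|_H^2\big).
$$
Equivalently, $\bar k_x=k_x-\int k_{x'}d\mu(x')$ satisfies $\langle\bar k_x,(tI+\Gamma)^{-1}\bar k_x\rangle_H\lesssim t^{-a}$. Integrating in $x$ gives $\mathrm{tr}[\Sigma(tI+\Gamma)^{-1}]\lesssim t^{-a}$. Therefore
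$$
\mathcal N(\lambda)\lesssim\lambda^{-a}\int_0^1s^{a-1}ds\lesssim\lambda^{-a}.
$$
Take $\lambda=n^{-1/(1+a)}$, for which $n\lambda\to\infty$, and apply Theorem 3.6. ∎

## Appendix A. Additional results

### A.1. Proof of Lemma 2.4

The Hessian of $f$ is $2R$-Lipschitz. On the ball of radius $r$ around a regular point we therefore have $m/4\preceq\nabla^2f\preceq3M$. Since $3M\tau\le1$, any average $\bar H$ of Hessians over such a ball satisfies $\|I-\tau\bar H\|\le1-\tau m/4$.

*Convergence.* Let $y\in G$ and $e_j=\nabla f(z_j)-y$, so that $|e_0|\le3Q$. If $|e_j|\le3Q$, the next step has length at most $r$, and $e_{j+1}=(I-\tau\bar H)e_j$ for such an average. By induction, $|e_j|\le3Q(1-\tau m/4)^j$. It follows that $|e_J|\le\delta/n$ and $|z_J|\le12Q/m\le12Q^2$.

*Stability.* Let $y,y'\in G$ with $|y-y'|\le2\delta$, and put $d_j=|z_j(y)-z_j(y')|$. As long as $d_j\le r$, we have $d_{j+1}\le(1-\tau m/4)d_j+\tau|y-y'|$. By induction, $d_j\le8\delta/m=r/2$ for all $j\le J$.

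*Construction of $S$.* Let $y\in G$ and $|\bar y-y|<\delta$. The function $f-\langle\bar y,\cdot\rangle$ is $m/4$-strongly convex on $\mathbb B(z_J(y),r)$. Its minimizer $\bar x$ on this ball thus satisfies
$$
|\bar x-z_J(y)|\le\frac4m\,|\nabla f(z_J(y))-\bar y|\le\frac r2.\tag{A.1}
$$
So $\bar x$ is interior, and it is the only solution of $\nabla f=\bar y$ in the ball.

Suppose $y'\in G$ is also within $\delta$ of $\bar y$. By stability and (A.1), the solution constructed from $y'$ lies in $\mathbb B(z_J(y),r)$, so it equals $\bar x$. Hence $S(\bar y)=\bar x$ is well defined on $U$.

Locally, $S$ is the inverse of the restriction of $\nabla f$ to a ball on which $m/4\preceq\nabla^2f\preceq3M$. It is therefore $C^1$, with $DS=(\nabla^2f\circ S)^{-1}$, and item 1 follows. Item 2 follows from the bound on $e_J$ and from (A.1) with $\bar y=y$. Item 3 is the uniqueness just noted. ∎

### A.2. Proof of Lemma 3.1

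We use two classical facts. If $\omega'$ is a compactly supported probability density, there is a convex function $u:\mathbb R^d\to\mathbb R$, with subgradients in $\Omega$, such that $(\nabla u)_\#\omega'=\gamma'$ [4]. Moreover,
$$
\omega'(x)=\gamma'(\nabla u(x))\det\nabla^2u(x)\qquad\text{for $\omega'$-almost every }x,\tag{A.2}
$$
where $\nabla^2u$ is the absolutely continuous part of the distributional Hessian [18], [25, Theorem 4.8].

Normalize $\chi$ so that $\omega=\chi^2\gamma'$ is a probability density. Put $\tilde S=\nabla\tilde g$ and $\omega'=\tilde S_\#\omega$. As $\tilde S$ is a local diffeomorphism, preimages of null sets are null, and $\omega'$ has a density. The map $\tilde S$ need not be injective. By the area formula, $\omega'$ is a sum of nonnegative terms over preimages, so
$$
\omega'(\tilde S(y))\det\nabla^2\tilde g(y)\ge\omega(y)\qquad\text{almost everywhere.}
$$
Let $u$ be as above, $\sigma=\nabla u\circ\tilde S$ and $\Lambda=(\nabla^2u\circ\tilde S)\,\nabla^2\tilde g$. Combining the last inequality with (A.2), we get $e^{-W(\sigma)}\det\Lambda\ge\chi^2e^{-W}$, $\omega$-almost everywhere.

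The matrix $\Lambda$ is a product of two positive semidefinite matrices. Its eigenvalues are thus nonnegative reals, and $\log\det\Lambda\le\mathrm{tr}\,\Lambda-d$. Using also the strong convexity of $W$, we find
$$
\log\chi^2+\frac\theta2|\sigma-y|^2\le\mathrm{tr}\,\Lambda-d-\langle\nabla W(y),\sigma-y\rangle\qquad\omega\text{-almost everywhere.}\tag{A.3}
$$

To integrate the right-hand side, let $u_\epsilon$ be a mollification of $u$ and put $\sigma_\epsilon=\nabla u_\epsilon\circ\tilde S$. This map is $C^1$, and it takes values in $\Omega$ because $\Omega$ is convex. For the same reason, the Lipschitz field $\chi^2e^{-W}(\sigma_\epsilon-y)$ has nonpositive outward flux through $\partial\Omega$. The divergence theorem gives
$$
\int\big(\mathrm{div}\,\sigma_\epsilon-d-\langle\nabla W,\sigma_\epsilon-y\rangle\big)d\omega\le-2\int\chi\langle\nabla\chi,\sigma_\epsilon-y\rangle\,d\gamma'.\tag{A.4}
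$$
As $\epsilon\to0$, the maps $\sigma_\epsilon$ converge to $\sigma$ boundedly and almost everywhere. Also $\mathrm{div}\,\sigma_\epsilon=\mathrm{tr}[(\nabla^2u_\epsilon\circ\tilde S)\nabla^2\tilde g]\ge0$. The singular part of the Hessian of $u$ is positive semidefinite, so $\liminf\mathrm{div}\,\sigma_\epsilon\ge\mathrm{tr}\,\Lambda$ almost everywhere. By Fatou's lemma, (A.4) remains true with $\mathrm{tr}\,\Lambda$ and $\sigma$ in place of $\mathrm{div}\,\sigma_\epsilon$ and $\sigma_\epsilon$.

Jensen's inequality gives $\int\log\chi^2\,d\omega\ge0$. Integrating (A.3) and applying Cauchy–Schwarz, we conclude that
$$
\frac\theta2\int|\sigma-y|^2d\omega\le2\Big(\int|\nabla\chi|^2d\gamma'\Big)^{1/2}\Big(\int|\sigma-y|^2d\omega\Big)^{1/2},
$$
which is the claim. ∎
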